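# The zero-frequency singularity in the unstable phase of close-packed and bridged random spring networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector vibrations are studied on ergodic networks of bounded geometry. Each spring is a positive definite matrix times an independent stiffness, whose density is smooth, compactly supported and positive at zero. The networks are either close-packed (for example triangular, fcc, or amorphous with a large interaction range) or bridged (every link carries a two-fold coordinated particle). At any strength of disorder we prove that i) in two dimensions the number of modes with frequency below $\omega$ is asymptotic to a positive multiple of $\omega^2\log(1/\omega)$, ii) in three dimensions it is asymptotic to a positive multiple of $\omega^2$, iii) for bridged networks in three dimensions the next term is Debye's $\omega^3$ term, evaluated with complex sound velocities. This term is the integrated form of the square-root cusp of instantaneous normal mode spectra, and is nonzero, for instance, when the stiffness law is even. The coefficients in i) and iii) are explicit functions of the complex modulus that describes the Brillouin line.

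## I. Introduction

The Hessian of a liquid has eigenvalues $\lambda=\omega^2$ of both signs. Its spectrum, that of the instantaneous normal modes, is commonly described at small frequency by the linear law $g(\omega)\propto|\omega|$ [1,2], which replaces the Debye law of solids. Ciliberti, Grigera, Martín-Mayor, Parisi and Verrocchio [3] obtained this law in the unstable phase of vector Euclidean random matrix theory [4], by resumming planar diagrams. They took the density of eigenvalues at $\lambda=0$ as the order parameter of that phase. They also found that Brillouin peaks survive there, with a width proportional to the momentum.

If sound survives, it should leave a trace in the density of states. Taraskin and Elliott [5] found a singularity at $\lambda=0$ in a simulated liquid and in lattices with springs of both signs, and explained it in a mean-field approximation. Mossa, Bryk, Ruocco and Schirmacher [6] derived an asymmetric square-root cusp from a self-consistent theory of unstable elastic media.

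To our knowledge, neither the linear law nor the singularity has been proved for bounded springs in dimension $d\ge2$. For Cauchy distributed springs on a lattice they can be read off from Lloyd's exact solution [7]. Otherwise the standard tools fail. Wegner's estimate [8] degenerates at zero, because springs do not act on rigid translations. Stochastic homogenization allows complex coefficients but requires coercivity [9]; see [10] for the obstacles met when coefficients change sign.

In this work we compare the real network with one in which every spring is damped. We join the two by a path of models, along which the derivative of the averaged resolvent is bounded by the power that the network itself absorbs. For close-packed networks the absorbers are rare, weakly bound particles. For bridged networks an identity for springs in series makes the comparison accurate enough to resolve the cusp.

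Several ingredients are borrowed. That a lossless random network can respond as a lossy medium was noticed by Dykhne [11]; see [12] for random resonators. We use Lloyd's contour argument, spectral averaging [8,13], the decomposition of positive functions into Poisson kernels [14], and Tartar's method under moment conditions [15].

Section II defines the model and states the results. Section III treats damped networks. Section IV contains the two comparisons and completes the proofs. The last section lists consequences and open cases.

## II. The model and its resolvent

A *network* is a random graph of particles $x_i\in\mathbb R^d$, $d\in\{2,3\}$, joined by springs $e=\{i,j\}$. Each spring carries a real symmetric matrix $F_e$ with eigenvalues in a fixed compact subset of $(0,\infty)$. The network is stationary and ergodic under translations; lattices are included by a random shift. It has *bounded geometry*:

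- the number of particles in a unit cube and the lengths of the springs are bounded;
- every ball of some fixed radius $r_0$ contains a particle;
- two particles at distance $r$ are joined by a path of $O(1+r)$ springs.

The masses are one, and $\rho$ is the number density. The dynamical matrix acts on displacements $u_i\in\mathbb C^d$ by
$$
M=\sum_e\kappa_e\nabla_e^*\nabla_e,\qquad \nabla_eu=F_e^{1/2}(u_i-u_j).\tag{1}
$$
This is the matrix of [3] with $f(x_i-x_j)$ replaced by $\kappa_eF_e$. The $\kappa_e$ are independent of each other and of the network. Their common density satisfies
$$
\nu\in C_c^\infty(\mathbb R),\qquad \nu(0)>0 .
$$
We consider two classes.

**(A) Close-packed networks.** There is a stationary set of pairwise non-adjacent particles, the *hubs*, with two properties. The neighbours of each hub span a connected subgraph with at least one spring. The ends of every spring are joined by a path of bounded length made of springs that touch hubs.

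The triangular and fcc lattices qualify, with one of their three, respectively four, sublattices as hubs. So does any network whose springs join all pairs within distance $R\ge30r_0$: take the particles nearest to a randomly shifted cubic grid of spacing $1.1R$. By passing to an ergodic component, we may assume that network and hubs are jointly ergodic.

**(B) Bridged networks.** Start from any network, whose particles we call *nodes*, and insert one particle, the *bridge*, in the middle of each link. The two resulting springs have the same $F_e$ and independent stiffnesses. This is the connectivity of silica.

We write $\rho_0$ for the density of nodes; in class (A) every particle is a node. Let $\tau$ be the expected trace per unit volume, and set
$$
N(I)=\frac{\tau(1_I(M))}\rho,\qquad G^\infty(z)=\int\frac{N(d\lambda)}{z-\lambda}.
$$
Real and imaginary frequencies are counted by $N_+(\omega)=N((0,\omega^2])$ and $N_-(\omega)=N([-\omega^2,0))$.

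**Theorem 1.** *Consider a network of class (A) or (B). There is a complex symmetric matrix $C(p)$, quadratic in $p$, with $\operatorname{Im}C(p)\le-c|p|^2$ for some $c>0$, characterized as follows. If $\beta\in C_c(\mathbb R^d;\mathbb R^d)$, and $b_i=\beta(\sqrt s\,x_i)$ on nodes and $b_i=0$ on bridges, then for $\operatorname{Im}\zeta>0$*
$$
\lim_{s\downarrow0}s^{1+d/2}\,\mathbb E\,b\cdot(s\zeta-M)^{-1}b=\frac{\rho_0^2}{\rho}\int\hat\beta^*\,(\zeta-C(p))^{-1}\hat\beta\,\frac{d^dp}{(2\pi)^d}.\tag{2}
$$
*Define, with the principal branch,*
$$
D=\frac1{d\,(2\pi)^d\rho}\int_{S^{d-1}}\operatorname{tr}C(n)^{-d/2}\,dn .\tag{3}
$$
*If $d=2$, then $\operatorname{Im}D>0$ and, as $\omega\downarrow0$,*
$$
N_\pm(\omega)=\Big(\frac2\pi\operatorname{Im}D+o(1)\Big)\,\omega^2\log\frac1\omega .\tag{4}
$$
*If $d=3$, then $N_\pm(\omega)=(n_0+o(1))\,\omega^2$ for some $0<n_0<\infty$.*

For positive definite $C$, eq. (3) is the constant in Debye's law $N_+\sim D\omega^d$. In an isotropic medium in three dimensions, $D=(c_L^{-3}+2c_T^{-3})/6\pi^2\rho$.

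**Theorem 2.** *Consider a network of class (B). If $d=3$, then*
$$
N_+(\omega)=n_0\omega^2+\operatorname{Re}D\;\omega^3+o(\omega^3),\qquad
N_-(\omega)=n_0\omega^2-\operatorname{Im}D\;\omega^3+o(\omega^3).\tag{5}
$$
*If $d=2$, then $N_+(\omega)-N_-(\omega)=\operatorname{Re}D\;\omega^2+o(\omega^2)$.*

For the proofs we allow masses $m_i\ge1$ and complex *admittances* $y_e$ with $\operatorname{Re}y_e\ge0$:
$$
A_\varepsilon=\varepsilon m+\sum_ey_e\nabla_e^*\nabla_e,\qquad \varepsilon'=\operatorname{Re}\varepsilon>0 .
$$
For $m=1$, $y_e=i\kappa_e$ and $z=i\varepsilon$ one has $(z-M)^{-1}=-iA_\varepsilon^{-1}$. Given a real, finitely supported source $b$, put $u=A_\varepsilon^{-1}b$ and $q=b\cdot u$. The dot is always bilinear. Then
$$
\operatorname{Re}q=\varepsilon'\sum_im_i|u_i|^2+\sum_e\operatorname{Re}y_e\,|\nabla_eu|^2,\qquad
\frac{\partial q}{\partial y_e}=-\nabla_eu\cdot\nabla_eu .\tag{6}
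$$
The first identity holds for any $b\in\ell^2$, with $\operatorname{Re}\langle u,b\rangle$ on the left.

Unbounded admittances with $|y_e|=O(1+|x_e|^{1/2})$ are permitted. Indeed, testing with a cutoff of $u$ at radius $L$ gives (6) with an error $O(L^{-1/2})$, and hence uniqueness in $\ell^2$. Weak limits give existence. They also show that $q$ converges when the network is modified in larger and larger balls.

## III. Analytical results: damped networks

Put $\Lambda(y)=|y|+1/\operatorname{Re}y$. Call a stationary ergodic network of bounded geometry *damped* if its masses are bounded and all moments of $\Lambda(y_e)$ per unit volume are finite. Let $w_i$ be bounded real stationary weights. Assume that both $m$ and $w$ have mean $\rho$ per unit volume, and define
$$
G(z)=-\frac i\rho\,\tau\big(wA_{-iz}^{-1}\big).
$$

**Proposition 1.** *For a damped network there is a complex symmetric matrix $Y(p)$, quadratic in $p$, with $\operatorname{Re}Y(p)\ge c|p|^2$, such that the following hold.*

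*(a) Let $a_i$ be real, bounded and stationary, with mean $\bar a$ per unit volume. Let $b_i=a_i\beta(\sqrt s\,x_i)$, where $\beta$ is as in Theorem 1 or is a real constant vector on a cube. Then, almost surely and in the mean,*
$$
s^{1+d/2}\,b\cdot A_{s\varepsilon}^{-1}b\to\frac{\bar a^2}\rho\int\hat\beta^*(\varepsilon+Y(p))^{-1}\hat\beta\,\frac{d^dp}{(2\pi)^d}.
$$

*(b) For $0<\operatorname{Im}z\le1$ one has $|G'(z)|\lesssim(\operatorname{Im}z)^{d/2-2}$. With $C=-iY$ and $D$ as in (3),*
$$
s^{2-d/2}G'(s\zeta)\to\begin{cases}D/\zeta,&d=2,\\-\frac{3\pi i}4D\,\zeta^{-1/2},&d=3.\end{cases}\tag{7}
$$

*Proof. Compactness.* Bounded geometry lets us interpolate fields on the network by functions on $\mathbb R^d$ with comparable Lebesgue and Sobolev norms. On a cube $Q$, Hölder's inequality gives
$$
\big(\operatorname{avg}|\nabla u|^{3/2}\big)^{4/3}\le M_Q\operatorname{avg}\big(\operatorname{Re}y\,|\nabla u|^2\big),\qquad M_Q=(\operatorname{avg}\Lambda^3)^{1/3}.
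$$
The moments of $M_Q$ are bounded uniformly in $Q$. Since $d\le3$, the space $W^{1,3/2}$ embeds compactly in $L^{5/2}$. In particular, if $Q$ has side $\ell\gtrsim1$ and $Q'$ is larger by a fixed factor,
$$
\sum_{i\in Q}|u_i-\bar u_Q|^2\lesssim\ell^2M_{Q'}\sum_{e\subset Q'}\operatorname{Re}y_e|\nabla_eu|^2 .\tag{8}
$$

*Harmonic fields.* Let $\langle\cdot\rangle$ denote the mean per unit volume, and let $\xi$ be a $d\times d$ matrix. Replace $y$ by $y^\eta=y+\eta|y|$. Apply the Lax–Milgram lemma in the closure of the gradients of bounded stationary fields, for the norm $\langle|y||\nabla\phi|^2\rangle^{1/2}$. It gives a harmonic field $H^\xi=\xi x+\phi^\xi$ with stationary increments and
$$
\langle\operatorname{Re}y^\eta\,|\nabla H^\xi|^2\rangle=\operatorname{Re}\langle\nabla(\xi x)^*\,y^\eta\nabla H^\xi\rangle .
$$
By Cauchy–Schwarz this is $O(|\xi|^2)$, uniformly in $\eta$. Take a weak limit as $\eta\to0$. The limit is linear in $\xi$ and harmonic for $y$, and $y\nabla H^\xi\in L^{5/3}$.

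The interpolated gradient of $\phi^\xi$ has mean zero. By the ergodic theorem and compactness, $\sqrt s\,\phi^\xi(\cdot/\sqrt s)\to0$ in $L^{5/2}_{\rm loc}$, after subtracting constants. Define a tensor by
$$
\rho\,\xi'^*\mathcal Y\xi=\langle\nabla(\xi'x)^*\,y\nabla H^\xi\rangle,
$$
and let $Y(p)$ be the symbol of $-\operatorname{div}\mathcal Y\nabla$. Lower semicontinuity and Hölder's inequality give
$$
\rho\operatorname{Re}\xi^*\mathcal Y\xi\ge\langle\operatorname{Re}y\,|\nabla H^\xi|^2\rangle\gtrsim|\xi|^2 .
$$

*Part (a).* Let $u=sA_{s\varepsilon}^{-1}b$. By (6), along a subsequence, $u(\cdot/\sqrt s)$ converges in $L^{5/2}_{\rm loc}$ to some $\bar u\in L^2$. Take $g\in C_c^\infty$, let $\xi(x)$ be the gradient of $g(\sqrt s\,x)$, and test the equation with
$$
T_i=g(\sqrt s\,x_i)+\phi_i^{\xi(x_i)}.
$$
We have $\nabla_eT=\nabla_eH^{\xi(x_i)}+O(s(1+|\phi|))$. In $s^{d/2-1}\sum_ey_e\nabla_eu\cdot\nabla_eT$ the remainder contributes $o(1)$, by Hölder's inequality with exponents $2$, $5/2$ and $10$.

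In the main term, expand $\xi=\sum\xi_\alpha E_\alpha$ in a basis and use $\sum_ey_e\nabla_e(\xi_\alpha u)\cdot\nabla_eH^{E_\alpha}=0$. This moves the difference from $u$ to $\xi_\alpha$. What remains is the product of $u$, second derivatives of $g$, and a stationary $L^{5/3}$ field. That field converges weakly to its mean. Hence
$$
\rho\int\bar u\cdot(\varepsilon g-\operatorname{div}\mathcal Y\nabla g)=\bar a\int\beta\cdot g .
$$
This determines $\bar u$. Since $A^{-1}$ is symmetric and $Y$ is even, $Y(p)$ is symmetric. Part (a) follows; the quantities in it are uniformly bounded, so their means converge too.

*Part (b).* We use the norms $\|T\|_r=\tau(|T|^r)^{1/r}$ on translation covariant operators. They obey Hölder's inequality [16]. Put
$$
B=\Big(\varepsilon'+\sum_e\operatorname{Re}y_e\nabla_e^*\nabla_e\Big)^{-1/2}.
$$
By (6), $A_\varepsilon^{-1}=BJB$ with $\|J\|\le1$.

Take a randomly shifted grid of cubes of side $\ell$. Let $P_k$ project onto fields that are constant on its dyadic subcubes of side $\ell_k=2^{-k}\ell$. When $\ell_k$ is of order one, end the sequence with the identity. The projection $\Pi_k=P_{k+1}-P_k$ has bounded rank in each cube of side $\ell_k$. By (8),
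$$
\Big\|\sum_QM_{Q'}^{-1/2}1_Q\Pi_kB\Big\|\lesssim\ell_k,\qquad
\Big\|\sum_QM_{Q'}^{1/2}1_Q\Pi_k\Big\|_4\lesssim\ell_k^{-d/4}.
$$
Multiplying and summing over $k$ gives, with $P=P_0$,
$$
\|(1-P)B\|_4\lesssim\ell^{1-d/4}.\tag{9}
$$
Also $\|PB\|_4\lesssim\varepsilon'^{-1/2}\ell^{-d/4}$. The choice $\ell\asymp\varepsilon'^{-1/2}$ yields $\|B\|_4^4\lesssim\varepsilon'^{\,d/2-2}$. Since $\rho\,G'(i\varepsilon)=\tau(wA_\varepsilon^{-1}mA_\varepsilon^{-1})$, this proves the bound on $G'$.

Now replace $\varepsilon$ by $s\varepsilon$ and take $\ell=\delta s^{-1/2}$. By (9), changing $w$ into $PwP$ in the last trace costs $O(\delta^{1-d/4}s^{d/2-2})$. By part (a) for a cube and the ergodic theorem,
$$
s^{1-d/2}\,\tau\big(PwP\,A_{s\varepsilon}^{-1}\big)\to\int|\hat 1_{[0,1]^d}(\delta p)|^2\operatorname{tr}(\varepsilon+Y(p))^{-1}\frac{d^dp}{(2\pi)^d}.
$$
These functions are analytic and locally bounded in $\varepsilon$, so we may differentiate. Letting $\delta\to0$ afterwards gives
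$$
s^{2-d/2}G'(is\varepsilon)\to\frac1\rho\int\operatorname{tr}(\varepsilon+Y(p))^{-2}\frac{d^dp}{(2\pi)^d}.
$$
The radial integral equals $(2\varepsilon Y(n))^{-1}$ for $d=2$ and $\frac\pi4\varepsilon^{-1/2}Y(n)^{-3/2}$ for $d=3$. This is (7). ∎

## IV. From real springs to damped ones

In the two comparisons the network is fixed, and $\mathbb E$ averages over the springs. Implicit constants depend only on $\nu$ and on the bounds of section II.

### A. Close-packed networks: weakly bound particles

The *star* of a hub is the set of its $n$ springs. Its *rim* is the set of springs joining two of its neighbours. Stars are disjoint and contain no rim spring. A *group* is a star or a single spring outside the stars.

Let $K$ be the maximal degree plus 6. Fix a smooth, compactly supported probability density $\psi$ on $\mathbb R^n$, positive on $[-1,1]^n$, and put $\psi_t=t^{-n}\psi(\cdot/t)$. Given the stiffnesses, mark each star independently with probability $t^K\psi_t(\kappa)/\nu^{\otimes n}(\kappa)=O(t^6)$. Set
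$$
y_e=i\kappa_e+t^{K+2}+t^2\,1_{\{e\text{ lies in a marked star}\}},\qquad Q_t=\mathbb E\,q .\tag{10}
$$
The groups are independent. A star is marked with probability $t^K$, and then $\kappa=tx$ with $x$ distributed by $\psi$. On the unmarked event its stiffnesses have density $\nu^{\otimes n}-t^K\psi_t$, which is bounded in $C^3$. The case $t=0$ is the original model.

**Proposition 2.** *There is $t_0>0$ such that $|Q_0-Q_t|\lesssim t\operatorname{Re}Q_t$ for real $0<\varepsilon\le t^2\le t_0^2$, uniformly in $b$.*

*Proof.* We have $\mathbb E[(\operatorname{Re}y_e)^2\mid\kappa]\lesssim t^{10}$. The resolvent identity and (6) therefore give
$$
|Q_0-Q_t|\lesssim t^5\varepsilon^{-1}(\operatorname{Re}Q_0\operatorname{Re}Q_t)^{1/2}.
$$
This settles the case $t=\sqrt\varepsilon$. By Gronwall's lemma it remains to prove
$$
|\partial_tQ_t|\lesssim\operatorname{Re}Q_t\qquad(\sqrt\varepsilon\le t\le t_0).\tag{11}
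$$

*Step 1: local estimates.* For a set $E$ of boundedly many springs, let $S_Eu$ list $\nabla_eu$ for $e\in E$ and $\sqrt\varepsilon\,u_i$ for their endpoints. Put
$$
R_E=\nabla_EA^{-1}\nabla_E^*,\qquad\Gamma_E=\|S_EA^{-1}S_E^*\| .
$$
By (6), $\Gamma_E\lesssim1+\|R_E\|$. Also $\Gamma_E\le1/h$ if $\operatorname{Re}y\ge h$ on $E$, where $0<h\le1$.

Let $u^E$ be the solution with $y=1$ on $E$, and put $W(E)=|S_Eu^E|$. This number does not depend on the admittances in $E$. The resolvent identity gives, for any bounded admittances on $E$,
$$
W(E)\lesssim|S_Eu|\lesssim(1+\Gamma_E)W(E).\tag{12}
$$

Add a common $\sigma$ to the stiffnesses in $E$. For $\operatorname{Im}\sigma<0$, the matrix $R_E$ is analytic, has nonnegative real part, and has norm at most $1/|\operatorname{Im}\sigma|$. Up to a factor $i$, it is thus the Stieltjes transform of a positive matrix measure of mass at most one. Hence $\int\operatorname{Re}R_E\,d\sigma\le\pi$. The weak $L^1$ bound for such transforms [13] says that $\|R_E\|>L$ only on a set of real $\sigma$ of length $O(1/L)$.

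Now let $E$ be a union of groups, and average over $E$ alone. We obtain
$$
\mathbb E_E\operatorname{tr}\operatorname{Re}R_E\lesssim1,\qquad\mathbb P_E(\Gamma_E\le L_0)\ge\tfrac12\tag{13}
$$
for a constant $L_0$. In the first bound each diagonal block is averaged over its own group, and a marked star contributes $O(t^{K-2})$.

We also need a smoothing estimate. Let $\chi$ have bounded support. Let $\Phi$ be analytic in the lower half-plane and continuous up to the axis. Then
$$
|\Phi(\sigma)|\le|\operatorname{Im}\sigma|^{-k}\ \text{ on }\operatorname{supp}\chi-i(0,1]\quad\Longrightarrow\quad\Big|\int\chi\Phi\Big|\lesssim\|\chi\|_{C^{k+1}}.\tag{14}
$$
This is Stokes' formula for the Taylor extension of $\chi$ of order $k$, whose $\bar\partial$ derivative is $O(|\operatorname{Im}\sigma|^k)$.

*Step 2: the field at a hub.* Number the neighbours of a hub $v$ by $j=1,\dots,n$. Delete $v$ and add $b_v$ to the source at neighbour 1. Call the resulting solution $u^\circ$, and call it $u^*$ when moreover $y=1$ on the rim. Define
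$$
Z_v=|S_{\rm rim}u^*|+|b_v|/t .
$$
This depends on neither the star nor the rim.

Extend $u^*$ by $u_v^*=u_1^*$. Suppose that $|y|\le\Theta$ on the star and that $y$ is bounded on the rim. Since the rim is connected, every test field $\phi$ satisfies
$$
|\langle\phi,b-Au^*\rangle|\lesssim Z_v\Big((t+\Theta)|\nabla_{\rm star}\phi|+|\nabla_{\rm rim}\phi|+\sqrt\varepsilon\,|\phi_v|\Big).\tag{15}
$$
We take $\phi=u-u^*$ and use (6), in two situations.

First, let $y=1$ on the star. Since $|\nabla_{\rm rim}\phi|\lesssim|\nabla_{\rm star}\phi|$, we get $W({\rm star})\lesssim Z_v$.

Second, let $\Theta\lesssim t$, with $\operatorname{Re}y\ge th$ on the star and $\operatorname{Re}y\ge h'$ on the rim, where $0<h,h'\le1$. We get $|S_{\rm rim}u|\lesssim Z_v/(hh')$. The equation at the hub is
$$
\varepsilon u_v+\sum_jy_jF_j(u_v-u_j)=b_v .\tag{16}
$$
Solving it for $u_v-u_1$ and using $\varepsilon\le t\sqrt\varepsilon$ gives
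$$
|\nabla_{\rm star}u|\lesssim Z_v/(h^2h').\tag{17}
$$

Now let $e$ lie outside the stars. Let $E$ be a union of boundedly many stars that connects its ends, and let $A$ be the operator with $y_e=1$. Then $u^{e}-u^{e\cup E}=A^{-1}\nabla_E^*f$ with $|f|\lesssim W(e\cup E)$. By (6),
$$
|S_eA^{-1}\nabla_E^*f|^2\le|f|^2\operatorname{tr}\operatorname{Re}R_E .
$$
So (13) gives $\mathbb EW(e)^2\lesssim\mathbb EW(e\cup E)^2$. By (12), $W(e\cup E)\lesssim|S_{e\cup E}u^E|\lesssim W(E)$.

Finally, for the actual operator, on the event $\Gamma_E\le L_0$, (12) bounds $W(E)$ by a constant times the sum of $W({\rm star})$ over the stars in $E$. This event has conditional probability at least $1/2$, and $W(E)$ does not depend on the variables in $E$. Altogether,
$$
\sum_{\text{groups }g}\mathbb EW(g)^2\lesssim\sum_v\mathbb EZ_v^2 .\tag{18}
$$

*Step 3: the derivative.* We differentiate group by group. The sums converge because the resolvent decays exponentially at fixed $\varepsilon$.

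The uniform damping in (10) contributes $(K+2)t^{K+1}$ times the sum over groups of $-\mathbb E\,\nabla_gu\cdot\nabla_gu$. On the unmarked event, (12) and (14) with $k=2$ bound this expectation by a constant times $\mathbb EW(g)^2$. On the marked event the bound is $t^{K-4}\mathbb EW(g)^2$.

Next, the marking of one star adds to the mean of $q$ the term
$$
-t^K\int_0^{t^2}dr\int\psi_t(\kappa)\;\nabla_{\rm star}u\cdot\nabla_{\rm star}u\;d\kappa,
$$
where the star has extra damping $r$. Differentiate the factor $t^K\psi_t$ and the upper limit. Each resulting term is $t^{K+1}$ times an average of $\nabla_{\rm star}u\cdot\nabla_{\rm star}u$ against a fixed smooth function of $x=\kappa/t$.

Average also over the rim. Apply (14) to a common shift of $x$ and to a common shift of the rim, using (17). The average is $O(Z_v^2)$. Together with (18), this gives
$$
|\partial_tQ_t|\lesssim t^{K+1}\sum_v\mathbb EZ_v^2 .\tag{19}
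$$

*Step 4: the absorbed power.* If the star of $v$ is marked, put
$$
\mathcal P_v=t^2|\nabla_{\rm star}u|^2+\varepsilon|u_v|^2+\varepsilon\sum_j|u_j|^2,
$$
and otherwise put $\mathcal P_v=0$. By (6), $\sum_v\mathcal P_v\lesssim\operatorname{Re}q$.

Condition on everything outside the star and the rim. With probability at least $1/2$, the rim is such that $\Gamma_{\rm rim}\le L_0$ in the network without $v$. Fix such a rim and a marked star.

Away from $v$, the field $u-u^\circ$ is produced by the forces of the star and by $-b_v$ at neighbour 1. By (16), these forces are $O(\sqrt{\mathcal P_v})$ and their sum is $-\varepsilon u_v$. Hence $|S_{\rm rim}(u-u^\circ)|\lesssim\sqrt{\mathcal P_v}$. Put
$$
F=\sum_jF_j,\qquad U_j=u_j^\circ-F^{-1}\sum_kF_ku_k^\circ .
$$
By (12),
$$
Z_v\lesssim|b_v|/t+|U|+\sqrt{\mathcal P_v}.\tag{20}
$$
Define also
$$
X=\sum_jx_jF_j,\qquad f(x)=\frac{b_v}t+i\sum_jx_jF_jU_j .
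$$
Let $\bar u=F^{-1}\sum F_ju_j$. Since $y_j=itx_j+O(t^2)$, eq. (16) reads
$$
f(x)=iX(u_v-\bar u)+O(\sqrt{\mathcal P_v}),\qquad|u_v-\bar u|\lesssim\sqrt{\mathcal P_v}/t .
$$
Therefore $|a\cdot f(x)|\lesssim\sqrt{\mathcal P_v}$ whenever $a$ is a real unit vector with $|Xa|\lesssim t$.

The function $f$ is affine, and $U$ does not depend on $x$. So $|f(x)|\gtrsim|b_v|/t+|U|$ on at least half of $[-\frac14,\frac14]^n$. A common shift of $x$ by $\sigma$ leaves $f$ unchanged and replaces $X$ by $X+\sigma F$. This pencil is singular at $d$ values $|\sigma|\le\frac14$, counted with multiplicity, and its null vectors form an $F$-orthogonal basis. One of them satisfies $|a\cdot f|\gtrsim|f|$, and $|(X+\sigma F)a|\lesssim t$ within distance $t$ of its value of $\sigma$.

By (20), we conclude that $Z_v^2\lesssim\mathcal P_v$ on a set of $x$ of probability $\gtrsim t$. Thus $\mathbb E\mathcal P_v\gtrsim t^{K+1}\mathbb EZ_v^2$. With (19), this proves (11). ∎

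### B. Bridged networks: springs in series

Let $\mu(d\kappa)=d\kappa/\pi(1+\kappa^2)$. Call a signed measure *regular* if its density with respect to $\mu$ is $C^\infty$ on the circle $\mathbb R\cup\{\infty\}$. Our $\nu$ is regular. Let $\sigma\oplus\sigma'$ be the image of $\sigma\otimes\sigma'$ under the series rule $\kappa\kappa'/(\kappa+\kappa')$.

**Lemma 1.** *For each regular $\sigma$ there is a signed measure $\hat\sigma$ on $\operatorname{Re}y>0$, with $\int\Lambda^k\,d|\hat\sigma|<\infty$ for all $k$, such that*
$$
\int\Phi(i\kappa)\,\sigma(d\kappa)=\int\Phi(y)\,\hat\sigma(dy)
$$
*for every rational $\Phi$ that is bounded on $\operatorname{Re}y>0$. If the density of $\sigma$ is strictly positive on the circle, $\hat\sigma$ can be taken positive. One may take $\hat\mu=\delta_1$. Regular measures are closed under $\oplus$, and $\nu\oplus\nu$ has strictly positive density on the circle.*

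*Proof.* Map the half-plane to the unit disc so that $\mu$ becomes uniform. Let the density be $h=\sum h_ne^{in\alpha}>0$, and let $P_r$ be the Poisson kernel. For $n\ge2$ and $r_n=1-1/n$,
$$
8|h_n|+2\operatorname{Re}(h_ne^{in\alpha})=P_{r_n}*\big(8|h_n|+2r_n^{-n}\operatorname{Re}(h_ne^{in\alpha})\big).
$$
The bracket is nonnegative, since $r_n^{-n}\le4$. Subtract these terms from $h$ for all $n>n_1$. For large $n_1$ the remainder is a strictly positive trigonometric polynomial, so it equals $P_r*h^0$ with $h^0>0$ for some $r<1$.

Thus $\sigma$ is a positive mixture of harmonic measures. The moment bounds follow from $\Lambda\lesssim1/(1-r)$ and the rapid decay of $h_n$. A general regular measure is a difference of two strictly positive ones.

The harmonic measures of the half-plane are the Cauchy laws. Those of $y$ and $y'$ combine in series into that of $yy'/(y+y')$. Its density has $C^k$ norms bounded by powers of $\Lambda(y)\Lambda(y')$, so $\oplus$ preserves regularity.

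Finally, $\nu(0)>0$ implies that the density of $1/\kappa$ is $\gtrsim x^{-2}$ for large $|x|$. Its convolution square is therefore $\gtrsim(1+x^2)^{-1}$ everywhere. ∎

Fix a small constant $c>0$. For $0<\theta\le\frac12$ put $\nu_\theta=(1-c\theta)\nu+c\theta\mu$. In *model $\theta$* the links are independent, and each is of one of five types.

- With probability $1-\theta$ its two springs have law $\nu_\theta\otimes\nu_\theta$.
- With probability $c\theta$ each, they have law $\nu_\theta\otimes\mu$, $\mu\otimes\nu_\theta$ or $\mu\otimes\mu$.
- Otherwise the link is *contracted*. Its bridge is removed, the mass of the bridge is added to the lexicographically first of its nodes, and a single spring joins the nodes.

The law of the single spring is chosen so that the series stiffness of a link has overall law $\nu\oplus\nu$. Before normalization this law is $\theta(\nu\oplus\nu+O(c)\mu)$. By Lemma 1 it is regular and strictly positive for small $c$.

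A link whose bridge carries part of the source keeps its original law. Let $Q_\theta=\mathbb E\,q$, and put $\gamma=|\varepsilon|/\sqrt{\varepsilon'}$.

**Proposition 3.** *If $|\varepsilon|$ is small and $\varepsilon'\ge|\varepsilon|^{9/5}$, then, uniformly in $b$ and $\theta$,*
$$
|Q_0-Q_\theta|\lesssim\Big(\gamma\sqrt\theta+\gamma^2\log\frac1{|\varepsilon|}\Big)\operatorname{Re}Q_\theta .\tag{21}
$$

*Proof.* It suffices to modify finitely many links. Replace each link of type $\mu\otimes\mu$ by one with admittances $(1,1)$. This does not change $Q_\theta$.

Fix a link with nodes $i,j$ and bridge $k$, and freeze all the others. Let $u(y,y')$ be the solution when this link has admittances $y,y'$. Norms below are taken on the link. Define
$$
U^2=\varepsilon'\iint|u(i\kappa,i\kappa')|^2\,\nu(d\kappa)\nu(d\kappa'),\qquad V=|\nabla u(1,1)| .
$$
In this proof $L$ stands for a constant times a power of $\Lambda(y)\Lambda(y')$. We claim
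$$
|\nabla u(y,y')|\le LV,\qquad\sqrt{\varepsilon'}\,|u(y,y')|\le LU .\tag{22}
$$
The first bound follows from the resolvent identity and (6).

For the second, each component of $u$ is, as a function of $y$, a ratio $p_1/p_2$ of polynomials of degree at most $d$, where $p_2$ has no zero in $\operatorname{Re}y\ge0$. Hence
$$
|p_1(y)|\lesssim(1+|y|)^d\|p_1(i\,\cdot)\|_{L^2(\nu)},\qquad
\Big|\frac{p_2(i\kappa)}{p_2(y)}\Big|\le\Big(1+\frac{|i\kappa-y|}{\operatorname{Re}y}\Big)^d .
$$
This bounds the ratio at $y$ by its $L^2(\nu)$ norm, up to a power of $\Lambda(y)$. Repeating in $y'$ proves (22).

The law of a link contains $\nu\otimes\nu$ with weight at least $1/4$, and the pair $(1,1)$ with weight $c\theta$. Also $V^2\lesssim U^2/\varepsilon'$ by (22). So (6) gives, after summing over links,
$$
\sum\mathbb EU^2\lesssim\operatorname{Re}Q_\theta,\qquad\sum\mathbb EV^2\lesssim\frac{\operatorname{Re}Q_\theta}{\theta+\varepsilon'} .\tag{23}
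$$

Now move the mass of $k$ to $i$, keeping $y,y'$. Denote the new solution and response by $\tilde u$ and $\tilde q$. Eliminating the massless bridge gives exactly the contracted link with the series admittance. The two operators differ by the form
$$
\varepsilon(\phi_k\cdot u_k-\phi_i\cdot u_i)=\varepsilon(\phi_k-\phi_i)\cdot u_k+\varepsilon\,\phi_i\cdot(u_k-u_i).
$$
By (22) its modulus is at most $L\gamma(U|\nabla\phi|+V\sqrt{\varepsilon'}|\phi_i|)$. The energy identity then gives
$$
|\nabla(\tilde u-u)|+\sqrt{\varepsilon'}\,|\tilde u_i-u_i|\le L\gamma(U+V).
$$
The same form with $\phi=\tilde u$ equals $\tilde q-q$. Consequently
$$
|\tilde q-q|\le L\big(\gamma UV+\gamma^2U^2+\gamma^2V^2\big).\tag{24}
$$

The law of the series stiffness does not depend on $\theta$. So the $\theta$-derivative of the law of a link is a combination, with bounded coefficients, of the differences
$$
[\text{bridged, with law }\sigma\otimes\sigma']-[\text{contracted, with law }\sigma\oplus\sigma'],\qquad\sigma,\sigma'\in\{\nu,\mu\}.
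$$
By Lemma 1, each difference contributes the integral of $q-\tilde q$ against $\hat\sigma\otimes\hat\sigma'$. From (23) and (24),
$$
|\partial_\theta Q_\theta|\lesssim\Big(\frac\gamma{\sqrt\theta}+\frac{\gamma^2}{\theta+\varepsilon'}\Big)\operatorname{Re}Q_\theta .
$$
Gronwall's lemma gives (21). ∎

### C. The limit of zero frequency

*The comparison models are damped.* In class (A) this is clear from (10), and we take $w=1$.

In class (B), every spring of model $\theta$ has, given the type of its link, a strictly positive regular law $\sigma$. Replacing it by an admittance with law $\hat\sigma$ preserves $\mathbb E\,q$ and gives a damped network. Since $\nu=(\nu_\theta-c\theta\mu)/(1-c\theta)$, the law $\nu\otimes\nu$ is a linear combination of the four bridged types, with coefficients of sum one. Give nodes the weight $w=1$. Give each remaining bridge the coefficient of its type divided by the probability of that type. Then $w$ and $m$ have mean $\rho$, and weighting by $w$ restores the original law of the link that carries the source.

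Call the resulting functions $G_t$ and $G_\theta$. Take for $b$ a unit force on one particle, sum over its directions and average over the particle. Propositions 2 and 3 then hold with $Q_0$ replaced by $iG^\infty(i\varepsilon)$, and with $Q_t,Q_\theta$ replaced by $iG_t(i\varepsilon),iG_\theta(i\varepsilon)$.

*Proof of Theorem 1.* In class (B), the relative error in (21) vanishes as $\varepsilon\downarrow0$ along the real axis. Proposition 1(a) gives (2) for imaginary $\zeta$, and Vitali's theorem gives it for all $\zeta$. In particular $C$, and hence $D$, does not depend on $\theta$.

In class (A), apply Proposition 2 at $t$ and at $t'\le t$, and pass to the limit in Proposition 1(a). The resulting inequality extends to real $\beta\in L^2$. Concentrate $\hat\beta$ near $\pm p$, and then let $|p|\to\infty$. For real vectors $a$ and unit vectors $n$ this gives
$$
\big|a\cdot\big(Y_{t'}(n)^{-1}-Y_t(n)^{-1}\big)a\big|\lesssim t\;a\cdot\operatorname{Re}\big(Y_t(n)^{-1}\big)a .
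$$
So the symmetric matrices $Y_t(n)^{-1}$ converge as $t\to0$, uniformly in $n$, to matrices with positive definite real part. Hence $Y_t\to Y$ with $\operatorname{Re}Y>0$, eq. (2) holds with $C=-iY$, and $D_t\to D$.

Let $d=2$. Then $\operatorname{Im}C(n)^{-1}>0$, so $\operatorname{Im}D>0$. Integrating (7) along the imaginary axis and using either comparison gives
$$
G^\infty(is)/\log(1/s)\to-D .
$$

Let $d=3$. Then $G'$ is integrable along the imaginary axis, so each damped model has a limit $G(i0)$. For a unit force on a node and real $\varepsilon\le1$, the equation at that node and (6) give $1\lesssim\Lambda_{\max}^3\operatorname{Re}q$, with the maximum taken over the springs at the node. Bridges contribute nonnegative terms. Hence $\operatorname{Im}G(i0)<0$.

The relative error of the comparison is $O(t)$ for arbitrary small $t$, or $o(1)$. So $G^\infty(is)$ is bounded and has a limit $G^\infty(i0)$, whose imaginary part is some $-\pi n_0<0$.

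In both dimensions, put $L_s=\log(1/s)$ or $L_s=1$ respectively. The functions $G^\infty(s\zeta)/L_s$ map the upper half-plane into the lower one, and converge to a constant on the imaginary axis. They therefore converge everywhere. The measures $N(s\,\cdot)/(sL_s)$ then converge vaguely to Lebesgue measure times $\operatorname{Im}D/\pi$ or $n_0$. Taking $s=\omega^2$ completes the proof. ∎

*Proof of Theorem 2.* We follow Pleijel's contour argument [17]. Put $s=\omega^2$ and $\eta=s^{7/4}$. Let $\mathcal C_\pm$ be the polygon through $0$, $is$, $\pm s+is$ and $\pm s+i\eta$.

By the previous proof, $N$ has no atom at zero. Integrating $1/(z-\lambda)$ along $\mathcal C_\pm$ shows that
$$
\Big|N_\pm(\omega)\pm\frac1\pi\operatorname{Im}\int_{\mathcal C_\pm}G^\infty dz\Big|\lesssim\int\min\Big(1,\frac\eta{|\lambda\mp s|}\Big)N(d\lambda).\tag{25}
$$
Proposition 1(b) and (21) give $|G^\infty(\pm s+ih)|\lesssim\log(1/s)$ for $h\ge\eta$. So the interval of radius $h$ about $\pm s$ has measure $O(h\log(1/s))$. The right side of (25) is thus $O(\eta\log^2s)=o(s^{3/2})$.

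On the contours,
$$
\int\gamma\,|dz|\lesssim s^{3/2},\qquad\int\gamma^2\,|dz|\lesssim s^2\log(1/s).\tag{26}
$$

Let $d=3$. By (21), $G_\theta(i0)=G^\infty(i0)$ for every $\theta$. Proposition 1(b) gives
$$
s^{-1/2}\big(G_\theta(s\zeta)-G^\infty(i0)\big)\to-\tfrac{3\pi i}2D\,\zeta^{1/2},
$$
boundedly on the rescaled contours. Inserting $G_\theta$ in (25) produces the right sides of (5).

It remains to bound the cost of replacing $G^\infty$ by $G_\theta$. On the contours, $|\operatorname{Im}G_\theta|\to\pi n_0$ uniformly. By (21) and (26), the cost is at most $(c_1\sqrt\theta+o(1))s^{3/2}$, with $c_1$ independent of $\theta$. Since $\theta$ is arbitrary and $D$ does not depend on it, (5) follows.

Let $d=2$, and fix $\theta$. The same replacement costs $o(s)$. Proposition 1(b) gives $G_\theta(s\zeta)-G_\theta(is)\to D\log(\zeta/i)$, dominated by a multiple of $1+|\log\operatorname{Im}\zeta|$. The constant $G_\theta(is)$ cancels in $N_+-N_-$, and the logarithm leaves $s\operatorname{Re}D+o(s)$. ∎

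## V. Conclusions

For the networks of section II, the low-frequency spectrum of the unstable phase has the following features.

1. The order parameter $-\operatorname{Im}G^\infty(i0)$ of [3] is finite and positive in three dimensions, however small $\nu(0)>0$ is. This agrees with the expectation that rare regions destroy a sharp transition [18]. In two dimensions the order parameter is infinite, and the linear law fails by a logarithm.

2. In bridged networks the Debye term survives underneath the linear law. Formally differentiated, (5) is a cusp $|\lambda|^{1/2}$ in the density of eigenvalues, present whenever $D\ne0$. If $\nu$ is even, the symmetry $M\to-M$ in (2) makes $C$ purely imaginary. Then $D=|D|e^{3\pi i/4}\ne0$, and the cusp is a symmetric peak.

3. The Brillouin line determines the singularity with no free parameter. For example, take a bridged network in three dimensions with scalar $F_e$ and an isotropic or cubic law. Then $C(p)=c^2p^2$, with $c=|c|e^{-i\varphi}$ and $0<\varphi<\pi/2$, and $D=e^{3i\varphi}/2\pi^2\rho|c|^3$. The real frequencies exceed the linear law for $\varphi<\pi/6$ and fall short of it for $\varphi>\pi/6$.

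Three limitations remain. Our statements concern the integrated density of states, not its pointwise derivative. For close-packed networks in three dimensions, Proposition 2 is not accurate enough to resolve the term $\omega^3$. Finally, the proofs use the independent stiffnesses, so they do not cover matrices that depend on the positions alone, such as the Gaussian model of [3].
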